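\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}{Example}[section]
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mb}[1]{\mathbb{#1}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\blkdiag}{blkdiag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Matrix-Scaled Consensus over Directed and Switching Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The matrix-scaled consensus algorithm is known to converge on fixed connected undirected graphs for all positive or negative definite scaling matrices. This paper gives necessary and sufficient conditions beyond that setting. First, on a strongly connected weighted digraph in dimension $d\ge3$, all scalings of phase less than $\alpha$ give convergence if and only if $\alpha$ and the phase of the graph sum to at most $\pi/2$. Necessity can fail for $d=2$. Second, for $d\ge2$, all definite scalings give convergence exactly on the rooted digraphs with reversible strong components. Third, we characterize the finite sets of definite scalings that work, for any number of agents, on all fixed rooted digraphs, on all switching undirected networks, and on all switching directed networks. Switching is among finitely many graphs, with a dwell time and uniform joint connectivity. Finally, whenever the basic algorithm converges on a fixed graph, we give the exact condition under which its observer-based version for identical linear agents converges for all large gains.
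\end{abstract}

\begin{IEEEkeywords}
multi-agent systems, matrix-scaled consensus, directed graphs, switching networks, matrix phase
\end{IEEEkeywords}

\section{Introduction}
Consensus algorithms describe how vehicles, sensors or individuals come to agree by comparing their states with those of their neighbors \cite{Olfati}. Much of their usefulness comes from how little they require of the network: links may be one-way and may change with time \cite{Moreau}.

In scaled consensus \cite{Roy}, agreement is sought only up to a scalar factor attached to each agent. Matrix-scaled consensus (MSC) \cite{Trinh22} replaces these factors by positive or negative definite matrices, which need not be symmetric. Trinh, Vu, Le-Phan and Nguyen \cite{Trinh23} developed this model for nonlinear couplings and for uncertain and linear agents. Their theory rests on one convergence theorem \cite[Lemma~3.2, Thm.~4.1]{Trinh23}, first given in \cite{Trinh22}: on a fixed connected undirected graph, every choice of definite scalings leads to MSC. They leave directed graphs as future work.

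The closest results for directed graphs are sufficient conditions from the theory of matrix phases. Wang, Chen and Qiu \cite{Wang} obtain synchronization when the phases of the agents are small relative to the essential phase of the Laplacian \cite{Qiu}. Further sufficient conditions appear in \cite{Kastendiek}, and the related case of misaligned reference frames is studied in \cite{Ahn}.

In this paper, we find conditions that are also necessary. First, we assign to each rooted weighted digraph a phase margin and prove that it is exact in large dimension, and already for $d\ge3$ if the graph is strongly connected (Theorem~\ref{thm:margin}). In the strongly connected case the sufficiency is essentially that of \cite{Wang,Qiu}. What is new there is the converse, together with the fact that $3$ cannot be replaced by $2$. Second, for $d\ge 2$, we find the largest class of fixed graphs on which the theorem of \cite{Trinh22,Trinh23} holds (Theorem~\ref{thm:graphs}). Third, we classify the finite sets of scalings that work on all fixed directed, all switching undirected, and all switching directed networks, under the connectivity assumptions of Section~\ref{sec:pre} (Theorem~\ref{thm:sets}). To our knowledge, no such classification has appeared before. Finally, we carry the observer-based algorithm of \cite{Trinh23} to fixed directed graphs and find the exact condition for its convergence at large gains (Theorem~\ref{thm:linear}). This condition is missing from \cite[Thms.~5.1, 5.4]{Trinh23}, and those statements fail without it.

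Section~\ref{sec:pre} fixes the setting, and Section~\ref{sec:lap} studies the matrix-scaled Laplacian. Single integrators and linear agents are treated in Sections~\ref{sec:single} and~\ref{sec:linear}. Examples and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:end}. Three longer arguments are placed in the appendices.

\section{Preliminaries}\label{sec:pre}
\subsection{Notations}
We write $\imath=\sqrt{-1}$, $\m M^*$ for the conjugate transpose, and $\m R(\theta)$ for the planar rotation by $\theta$. The symbols $\succ,\succeq$ are used only for Hermitian matrices. A square matrix $\m M$ is \emph{positive definite} if $\m M+\m M^*\succ0$, and \emph{definite} if $\m M$ or $-\m M$ is positive definite. The \emph{phase} of a positive definite matrix is
\[\phi(\m M)=\max_{\m 0\ne\m v\in\mb C^d}|\arg \m v^*\m M\m v|\in[0,\pi/2).\]
Throughout, $\alpha\in(0,\pi/2]$, and the statement $\phi(\m M)<\alpha$ includes positive definiteness. Such matrices form an open convex cone that is closed under inversion. Symmetric positive definite matrices have phase zero, and $\phi(\m R(\theta))=|\theta|$ for $|\theta|<\pi/2$.

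\subsection{Graph theory}
A weighted digraph $\mc G$ on $n\ge2$ vertices has weights $w_{ij}\ge0$, $i\neq j$, with $w_{ij}>0$ when there is an edge from $j$ to $i$. We then say that $i$ \emph{listens to} $j$. The Laplacian $\m L=[l_{ij}]$ has off-diagonal entries $-w_{ij}$ and zero row sums. The graph is \emph{undirected} if $\m L=\m L^\top$, and \emph{rooted} if some vertex has a directed path to every other vertex.

For a rooted graph, $\m L$ is block triangular after relabeling, with irreducible diagonal blocks $\m L_0,\dots,\m L_\nu$ corresponding to the strong components. The block $\m L_0$ is the Laplacian of the component of roots. We have $\operatorname{rank}\m L=n-1$, and $\m p^\top\m L=\m 0$ for a vector $\m p\ge\m 0$ that is positive exactly on the roots.

A component is \emph{reversible} if $\diag(\bm\rho)\m L_k$ is symmetric for some positive vector $\bm\rho$. By Kolmogorov's criterion \cite{Kelly}, all components are reversible if and only if the product of the weights along every directed cycle equals the product along its reversal.

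A \emph{switching network} is a piecewise constant map $t\mapsto\mc G(t)$ into a finite set of graphs with two properties. Each graph is held for at least a dwell time $\tau_0>0$. For some $T>0$, a fixed vertex is a root of the union of the graphs over every interval of length $T$. The network is undirected if all its graphs are.

\subsection{The multi-agent system and the objective}
Agent $i$ has a state $\m x_i\in\mb R^d$ and a definite scaling matrix $\m S_i\in\mb R^{d\times d}$. Let $\sign(\m S_i)=\pm1$ be such that $\m G_i=|\m S_i|=\sign(\m S_i)\m S_i$ is positive definite, and put $\m M_i=\m G_i^{-1}$. The MSC algorithm of \cite{Trinh22,Trinh23} is
\begin{equation}\label{eq:msc}
\dot{\m x}_i=-\sign(\m S_i)\sum_j w_{ij}(\m S_i\m x_i-\m S_j\m x_j).
\end{equation}
Let $\m S=\blkdiag(\m S_i)$ and $\sign(\m S)=\diag(\sign(\m S_i))$. Then $\dot{\m x}=-\bm\Omega\m x$ with $\bm\Omega=(\sign(\m S)\m L\otimes\m I_d)\m S$. The scaled state $\m z=\m S\m x$ obeys
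\begin{equation}\label{eq:z}
\dot{\m z}=-\bm\Theta\m z,\qquad \bm\Theta=\m S\bm\Omega\m S^{-1}=\blkdiag(\m G_i)(\m L\otimes\m I_d).
\end{equation}
An algorithm \emph{achieves MSC} if, for all initial conditions, $\m x(t)$ approaches $\mc C_S=\{\m x:\m S_i\m x_i=\m S_j\m x_j\ \forall i,j\}$. It \emph{diverges} if the distance of some solution from $\mc C_S$ grows exponentially. Our negative results concern the algorithms of \cite{Trinh23}, not all possible protocols. For instance, replacing $\sign(\m S_i)$ by $\m S_i^{-1}$ in \eqref{eq:msc} gives ordinary consensus in $\m z$.

\section{The matrix-scaled Laplacian of a directed graph}\label{sec:lap}
\subsection{Algebraic properties}
\begin{lemma}\label{lem:zero}
Let $\mc G$ be rooted, $\bm\Gamma=\m p^\top\sign(\m S)\otimes\m I_d$ and $\m P=(\sum_ip_i\m M_i)^{-1}$. Then $\mb R^{dn}=\mc C_S\oplus\ker\bm\Gamma$, and zero is an eigenvalue of $\bm\Omega$ of algebraic multiplicity $d$. The algorithm \eqref{eq:msc} achieves MSC if and only if all other eigenvalues have positive real parts. In that case $\m S_i\m x_i(t)\to\m P\bm\Gamma\m x(0)$ exponentially.
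\end{lemma}
\begin{IEEEproof}
The kernel of $\bm\Omega$ is $\mc C_S$. Its range is $\ker\bm\Gamma$, since $\bm\Gamma\bm\Omega=\m 0$ and the dimensions agree. The matrix $\bm\Gamma\m S^{-1}(\m 1_n\otimes\m I_d)=\sum_ip_i\m M_i$ is positive definite, so the kernel and the range are complementary. The remaining claims follow by restricting to the range and noting that $\bm\Gamma\m x(t)$ is constant.
\end{IEEEproof}

The next lemma will be used to build scalings with a prescribed eigenvector.
\begin{lemma}\label{lem:interp}
Let $\m Z,\m U$ be $d\times k$ matrices over $\mb R$ or $\mb C$ with $\phi(\m Z^*\m U)<\alpha$. There is a matrix $\m M$ over the same field with $\m M\m Z=\m U$ and $\phi(\m M)<\alpha$.
\end{lemma}
\begin{IEEEproof}
Let $\bm\Pi=\m I-\m Z(\m U^*\m Z)^{-1}\m U^*$ and $\m M=\m U(\m U^*\m Z)^{-1}\m U^*+\bm\Pi^*\bm\Pi$. Then $\m M\m Z=\m U$. Every vector can be written as $\m v=\m Z\bm\xi+\bm\Pi\m v$, and $\m U^*\bm\Pi=\m 0$. Hence $\m v^*\m M\m v=\bm\xi^*\m Z^*\m U\bm\xi+\|\bm\Pi\m v\|^2$.
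\end{IEEEproof}

\begin{remark}\label{rem:real}
Complex matrices $\m M_i$ of size $r$ can be replaced by the real matrices $\left[\begin{smallmatrix}\re\m M_i&-\im\m M_i\\ \im\m M_i&\re\m M_i\end{smallmatrix}\right]$ of size $2r$. One fixed unitary similarity takes these to $\blkdiag(\m M_i,\overline{\m M}_i)$. Thus phases are preserved and no eigenvalue of $\bm\Theta$ is lost. The same holds when all $\m M_i$ are padded with an identity block.
\end{remark}

\subsection{The phase margin of a graph}
Let $\mc K_\beta=\{re^{\imath\theta}:r\ge0,\ \beta\le\theta\le\pi-\beta\}$. For a rooted graph, let $\mu(\m L_k)$ be the largest $\beta\in[0,\pi/2]$ for which the semidefinite feasibility problem
\begin{equation}\label{eq:lmi}
\m D\m L_k+\m L_k^\top\m D^*\succeq0,\qquad \m 0\neq\m D=\diag(\delta_i),\quad \delta_i\in\mc K_\beta,
\end{equation}
has a solution. The \emph{phase margin} is $\mu(\mc G)=\min_k\mu(\m L_k)$. Multipliers that carry phase information are classical in robust control \cite{Lee}.

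If $\mc G$ is strongly connected, let $\m L_{\rm s}$ and $\m L_{\rm a}$ be the symmetric and skew-symmetric parts of $\diag(\m p)\m L$. Both annihilate $\m 1_n$, and $\m L_{\rm s}\succ0$ on $\m 1_n^\perp$. Working on that subspace, put
\[\varphi(\mc G)=\arctan\|\m L_{\rm s}^{-1/2}\m L_{\rm a}\m L_{\rm s}^{-1/2}\|.\]
This is the essential phase of \cite{Qiu}.

\begin{lemma}\label{lem:mu}
Let $\mc G$ be rooted, and let $\ell$ be the length of its longest directed cycle, with $\ell=2$ if there is none. Then $\mu(\mc G)$ is well defined and $\mu(\mc G)\ge\pi/\ell$. If $\mc G$ is strongly connected, then $\mu(\mc G)=\pi/2-\varphi(\mc G)$.
\end{lemma}
\begin{IEEEproof}
Each $\m L_k$ is the Laplacian of its component plus a nonnegative diagonal matrix. Let $\m q$ be a positive left null vector of that Laplacian. The weights $q_iw_{ij}$ form a circulation, which decomposes into cycles. So $\diag(\m q)\m L_k$ is a nonnegative combination of cycle Laplacians plus a nonnegative diagonal matrix. The Laplacian of a cycle of length $h\le\ell$ is normal, and its nonzero eigenvalues $1-e^{2\pi\imath a/h}$ have arguments of modulus at most $\pi/2-\pi/\ell$. Thus $\m D=e^{\imath\pi/\ell}\diag(\m q)$ solves \eqref{eq:lmi} for $\beta=\pi/\ell$. A largest $\beta$ exists by compactness, after normalizing $\|\m D\|=1$.

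Now let $\mc G$ be strongly connected. The quadratic form in \eqref{eq:lmi} vanishes at $\m 1_n$, so feasibility forces $\m L^\top\m D^*\m 1_n=\m 0$. Hence $\m D=re^{\imath\theta}\diag(\m p)$ with $r>0$ and $\theta\in[\beta,\pi-\beta]$. The inequality becomes $\cos\theta\,\m L_{\rm s}+\imath\sin\theta\,\m L_{\rm a}\succeq0$, which holds exactly when $\theta\le\pi/2-\varphi(\mc G)$.
\end{IEEEproof}

\section{Matrix-scaled consensus of single-integrator agents}\label{sec:single}
\subsection{The trade-off between the graph and the scalings}
\begin{theorem}\label{thm:margin}
Let $\mc G$ be a fixed rooted digraph.
\begin{enumerate}
\item[(i)] If $\phi(|\m S_i|)<\mu(\mc G)$ for all $i$, then \eqref{eq:msc} achieves MSC.
\item[(ii)] Suppose that $d\ge2\lfloor\sqrt{2n}\rfloor$, or that $\mc G$ is strongly connected and $d\ge3$. For every $\alpha\in(\mu(\mc G),\pi/2]$ there are scalings with $\phi(\m S_i)<\alpha$ for which \eqref{eq:msc} diverges.
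\item[(iii)] There are a strongly connected graph on eight vertices and an $\alpha>\mu(\mc G)$ such that, for $d=2$, all scalings with $\phi(|\m S_i|)<\alpha$ give MSC.
\end{enumerate}
In particular, for a strongly connected graph and $d\ge3$, all scalings with $\phi(|\m S_i|)<\alpha$ give MSC if and only if $\alpha+\varphi(\mc G)\le\pi/2$.
\end{theorem}
\begin{IEEEproof}
The spectrum of $\bm\Theta$ is the union of the spectra of its diagonal blocks, one for each strong component.

(i) Fix a component, and let $\m D$ solve \eqref{eq:lmi} for $\beta=\mu(\mc G)$. If $\delta_i=0$, the semidefinite matrix in \eqref{eq:lmi} has a zero diagonal entry, so $\delta_jl_{ji}=0$ for all $j$ in the component. Irreducibility would give $\m D=\m 0$. Hence all $\delta_i$ are nonzero.

Suppose that the block has an eigenvalue $\imath\omega$, $\omega>0$, with eigenvector $\m v$. Then $\sum_jl_{ij}\m v_j=\imath\omega\m M_i\m v_i$, and \eqref{eq:lmi} gives
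\[0\le\re\,\m v^*(\m D\m L_k\otimes\m I_d)\m v=\omega\sum_i\re(\imath\delta_i\m v_i^*\m M_i\m v_i).\]
Whenever $\m v_i\ne\m 0$, the number $\imath\delta_i\m v_i^*\m M_i\m v_i$ has argument in $(\pi/2,3\pi/2)$. This is a contradiction, so the real matrix $\bm\Theta$ has no nonzero imaginary eigenvalue.

The same argument applies along the path $(1-s)\m I+s\m G_i$, $s\in[0,1]$. By Lemma~\ref{lem:zero}, the multiplicity of zero stays equal to $d$ on this path. The other eigenvalues lie in the open right half-plane at $s=0$, so they remain there.

(ii) \emph{General graphs.} Choose a block $\m L_k$, of size $m$, and $\beta$ with $\mu(\m L_k)<\beta<\alpha$. Let $\mc K'=\{a\ne0:|\arg a-\pi/2|<\beta\}$. We claim that some $\m X\succeq0$ satisfies $(\m L_k\m X)_{ii}\in\mc K'$ for all $i$. Otherwise, separation from the open convex cone $(\mc K')^m$ gives numbers $\delta_i$, not all zero, such that
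\[\re\sum_i\delta_i(\m L_k\m X)_{ii}\ge0\quad\forall\,\m X\succeq0,\qquad \re(\delta_ia)\le0\quad\forall\,a\in\mc K'.\]
These conditions are exactly \eqref{eq:lmi}, contradicting $\beta>\mu(\m L_k)$.

Take such an $\m X=\m V\m V^*$ of least rank $r$, with $\m V\in\mb C^{m\times r}$. We use the usual rank reduction \cite{Pataki}. If $r^2>2m$, some Hermitian $\m E$ with largest eigenvalue $1$ satisfies $(\m L_k\m V\m E\m V^*)_{ii}=0$ for all $i$, and $\m V(\m I-\m E)\m V^*$ has smaller rank. Hence $r\le\sqrt{2n}$.

Let $\m v_i^\top$ be the rows of $\m V$ and $\m u_i=\sum_jl_{ij}\m v_j$, so that $\m v_i^*\m u_i=(\m L_k\m X)_{ii}$. Choose $\lambda$ with $\re\lambda<0$ so close to $\imath$ that $|\arg(\m v_i^*\m u_i/\lambda)|<\alpha$ for all $i$. Lemma~\ref{lem:interp} gives $\m M_i$ of phase less than $\alpha$ with $\m M_i\m v_i=\m u_i/\lambda$. Then $\m G_i\m u_i=\lambda\m v_i$, so $\lambda$ is an eigenvalue of the block. Apply Remark~\ref{rem:real} and give all other agents the identity scaling.

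\emph{Strongly connected graphs.} It suffices to treat $d=3$. Here $\varphi=\varphi(\mc G)>\pi/2-\alpha\geq 0$. The real canonical form of $\m L_{\rm s}^{-1/2}\m L_{\rm a}\m L_{\rm s}^{-1/2}$ gives $\m X\in\mb R^{n\times2}$ with $\m X^\top\diag(\m p)\m L\m X=\m R(\varphi)$. Let $\m X_i$ be its rows and $\m F_i=p_i\m X_i^\top\sum_jl_{ij}\m X_j$. Then $\sum_i\m F_i=\m R(\varphi)$.

Two further coordinates let us share this sum equally among the agents. Since $\diag(\m p)\m L$ has range $\m 1_n^\perp$, there are $\m V_j\in\mb R^{2\times2}$ with $p_i\sum_jl_{ij}\m V_j=\m R(\varphi)/n-\m F_i$. Put
\[\m Z_i=\begin{bmatrix}\m X_i\\ \varepsilon^{-1}\m I_2+\varepsilon\m V_i\end{bmatrix}\in\mb R^{3\times2},\qquad \m U_i=\sum_jl_{ij}\m Z_j.\]
The rows of $\m L$ sum to zero, so the terms $\varepsilon^{-1}\m I_2$ cancel in $\m U_i$, and
\[p_i\m Z_i^\top\m U_i=\m R(\varphi)/n+O(\varepsilon^2).\]
Choose $\theta\in(\pi/2,\varphi+\alpha)$. For small $\varepsilon$ we have $\phi(\m Z_i^\top\m U_i\m R(-\theta))<\alpha$. Lemma~\ref{lem:interp} gives real $\m M_i$ of phase less than $\alpha$ with $\m M_i\m Z_i=\m U_i\m R(-\theta)$. The stacked matrix $\m Z$ has rank two and satisfies $\bm\Theta\m Z=\m Z\m R(\theta)$. Thus $\bm\Theta$ has the eigenvalues $e^{\pm\imath\theta}$, whose real part is negative.

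(iii) See Appendix~\ref{app:two}.
\end{IEEEproof}

\subsection{Graphs that admit all definite scalings}
\begin{theorem}\label{thm:graphs}
Let $d\ge2$.
\begin{enumerate}
\item[(i)] On a fixed graph $\mc G$, the algorithm \eqref{eq:msc} achieves MSC for all definite scalings if and only if $\mc G$ is rooted and all its strong components are reversible.
\item[(ii)] Fix the edge set of a rooted graph, with $\ell$ as in Lemma~\ref{lem:mu}. MSC is achieved for all positive edge weights and all scalings with $\phi(|\m S_i|)<\alpha$ if and only if $\alpha\le\pi/\ell$.
\end{enumerate}
\end{theorem}
The angle $\pi/\ell$ is familiar from eigenvalue bounds for nonnegative matrices \cite{Kellogg}. For (i) we use a theorem of Al Ahmadieh and Vinzant \cite[Thm.~6.4]{AV}: if $\m L$ is real and $\det(\m L+\diag(s_i))\ne0$ whenever all $\im s_i>0$, then some Hermitian matrix has the same principal minors as $\m L$.

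\begin{IEEEproof}
(i) If $\diag(\bm\rho)\m L_k$ is symmetric, then $\m D=\imath\diag(\bm\rho)$ solves \eqref{eq:lmi} for $\beta=\pi/2$. Sufficiency follows from Theorem~\ref{thm:margin}(i).

Conversely, the choice $\m S_i=\m I$ shows that $\mc G$ is rooted. If $\det(\m L+\diag(s_i))=0$ with all $\im s_i>0$, then the scalars $\m M_i=-\imath s_i$ give $\bm\Theta$ the eigenvalue $-\imath$. By Remark~\ref{rem:real} this is excluded. So a Hermitian matrix $[h_{ij}]$ has the same principal minors as $\m L$. In particular, $h_{ii}=l_{ii}$ and $|h_{ij}|^2=w_{ij}w_{ji}$.

Suppose that Kolmogorov's criterion fails. Take a shortest directed cycle whose forward and backward products $a,b$ differ. It has length at least three, and we claim that it has no chord. A chord would lie on a shorter directed cycle, so its reverse edge would be present too. These two edges split the cycle into two shorter cycles, and multiplying their identities gives $a=b$.

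Expand the two principal minors on the vertices of this cycle. The terms formed from fixed points and transpositions agree. The only other terms come from the two orientations of the cycle. Comparing them gives $a+b\le2\sqrt{ab}$, and hence $a=b$, a contradiction.

(ii) Sufficiency follows from Lemma~\ref{lem:mu} and Theorem~\ref{thm:margin}(i). If $\pi/\ell<\beta<\alpha$, give a longest cycle unit weights and all other edges a small weight. Then $\m L$ has an eigenvalue with argument close to $\pi/2-\pi/\ell$. With all $\m S_i=\blkdiag(\m R(\beta),\m I_{d-2})$, the matrix $\bm\Theta=\m L\otimes\m S_1$ has an eigenvalue with negative real part.
\end{IEEEproof}

\subsection{Scalings that admit all networks}
Let $\mc S$ be a finite set of definite $d\times d$ matrices. We call $\mc S$ \emph{universal} for a class of networks if \eqref{eq:msc} achieves MSC for every number of agents, every network in the class, and every assignment of scalings from $\mc S$, with repetitions allowed.

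Choose a maximal chain of real subspaces invariant under all members of $\mc S$, and an orthonormal basis adapted to it. The absolute values of the members are then block triangular. The blocks in one diagonal position form an \emph{irreducible factor} $\{\m G^{(1)},\dots,\m G^{(r)}\}$. These blocks are positive definite and have no common nontrivial real invariant subspace. We write $\m M^{(k)}=(\m G^{(k)})^{-1}$ and call $k$ the \emph{type} of an agent that uses the $k$-th member.

\begin{theorem}\label{thm:sets}
A finite set $\mc S$ of definite matrices is universal
\begin{enumerate}
\item[(i)] for fixed rooted digraphs if and only if each irreducible factor has the form $\m G^{(k)}=\m N_k\m Q$, $k=1,\dots,r$, with real $\m N_k\succ0$ and $\m Q\succ0$;
\item[(ii)] for undirected switching networks if and only if each irreducible factor has this form with real $\m N_k\succ0$ and a real $\m Q$ satisfying $\m Q+\m Q^\top\succeq0$;
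\item[(iii)] for all switching networks if and only if each irreducible factor is one-dimensional, that is, $\mc S$ is simultaneously triangularizable over $\mb R$.
\end{enumerate}
If the condition in (i) fails, \eqref{eq:msc} diverges on some directed cycle with unit weights. If the condition in (ii) or (iii) fails, it diverges on a periodic network of the corresponding class whose graph is complete at all times.
\end{theorem}

The switching counterexamples come from the following lemma, which is proved in Appendix~\ref{app:amp}.
\begin{lemma}\label{lem:amp}
Let $\m T_1,\dots,\m T_r,\m F$ be real square matrices of one size with $\sum_k\m T_k=\m I$. Suppose that no real $\m D\succeq0$, $\m D\neq\m 0$, satisfies
\begin{equation}\label{eq:D}
\m D\m T_k=\m T_k^\top\m D\quad\forall k,\qquad \m D\m F+\m F^\top\m D\succeq0.
\end{equation}
Then, for some $N$, there are doubly stochastic $N\times N$ matrices $\m W_k$ and an undirected Laplacian $\m L'$ such that $\exp(-\m L'\otimes\m F)\sum_k\m W_k\otimes\m T_k$ has spectral radius greater than one.
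\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:sets}]
Consider \eqref{eq:z} modulo the consensus space $\m 1_n\otimes\mb R^d$. In the adapted basis this system is block triangular with bounded coefficients, and its diagonal blocks are the corresponding systems of the factors. If these are all uniformly exponentially stable, so is the whole system. For a fixed or periodic network, divergence of one block implies divergence of the whole. We may therefore work with one irreducible factor, provided that we prove uniform exponential convergence.

\emph{Part (i).} The matrices $\m Q^{1/2}\m G^{(k)}\m Q^{-1/2}=\m Q^{1/2}\m N_k\m Q^{1/2}$ have phase zero. After this common change of coordinates, Theorem~\ref{thm:margin}(i) applies. Necessity is proved in Appendix~\ref{app:cycle}.

\emph{Sufficiency in (ii).} Let $k_i$ be the type of agent $i$, let $\langle\m z,\m z'\rangle=\sum_i\m z_i^\top\m N_{k_i}^{-1}\m z_i'$, and put $V(\m z)=\langle\m z,\m z\rangle$. Then
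\[\dot V=-\m z^\top\big(\m L(t)\otimes(\m Q+\m Q^\top)\big)\m z\le0.\]
Suppose that $V$ is constant on an interval $[0,t_1]$, $t_1>0$, on which the graph is fixed. Continue the solution with that graph for all time. By analyticity, $V$ stays constant. By Theorem~\ref{thm:graphs}(i) and Lemma~\ref{lem:zero}, applied to each connected component, $\m z(t)$ tends to some $\m z^\infty\in\ker(\m L\otimes\m I)$. The quantity $\langle\m z^\infty,\m z(t)\rangle$ has derivative $-(\m z^\infty)^\top(\m L\otimes\m Q)\m z=0$. Therefore
\[V(\m z(0)-\m z^\infty)=V(\m z(0))-V(\m z^\infty)=0.\]
So the state is stationary, and adjacent agents agree.

The subspace $\mc Z=\{\m z:\sum_i\m M_i\m z_i=\m 0\}$ is invariant and complementary to the consensus space. In any window of length $T+2\tau_0$, the number of switches is bounded, and the graphs held for at least $\tau_0$ have a connected union. The switching patterns with these two properties form a compact set. By the preceding paragraph, each of them strictly decreases $V$ on $\mc Z\setminus\{\m 0\}$. The contraction is therefore uniform.

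\emph{Sufficiency in (iii).} A one-dimensional factor gives ordinary consensus with weights $\m G_iw_{ij}(t)$. By \cite[Thm.~1]{Moreau}, consensus with bounded, piecewise continuous, nonnegative weights is uniformly exponential if, for some threshold and window length, the edges whose integrated weight exceeds the threshold form in every window a graph rooted at a fixed vertex. This holds for windows of length $T+2\tau_0$.

\emph{Necessity in (ii) and (iii): a reduction.} For given agents and types, let $\mc R$ be the closure of the set of finite products of matrices $e^{-\bm\Theta}$. Here $\m L$ ranges over all undirected Laplacians for (ii) and over all Laplacians for (iii), connected or not. The set $\mc R$ is a semigroup. If one of its elements has spectral radius greater than one, then by continuity so does a finite product in which all weights are positive. Repeating that product periodically gives divergence, because it fixes the consensus space pointwise. We assume that no such element exists, for any agents and types, and derive the stated conditions.

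\emph{Necessity in (ii).} By Theorem~\ref{thm:graphs}(i) and Lemma~\ref{lem:zero}, $\mc R$ contains the \emph{averaging} map that replaces all values in a chosen group of agents by $(\sum\m M_i)^{-1}\sum\m M_i\m z_i$, with sums over the group. If $\bm\Pi$ permutes values among agents of equal type, then $\bm\Pi\mc R\bm\Pi^{-1}=\mc R$. Since $\bm\Pi$ has finite order, some power of $\bm\Phi\bm\Pi$ lies in $\mc R$ for each $\bm\Phi\in\mc R$. Thus $\bm\Phi\bm\Pi$ also has spectral radius at most one.

Put $\m F=(\sum_k\m M^{(k)})^{-1}$ and $\m T_k=\m F\m M^{(k)}$. Suppose that \eqref{eq:D} has no nonzero solution $\m D\succeq0$, and take $N,\m W_k,\m L'$ from Lemma~\ref{lem:amp}. After a small perturbation, all $q\m W_k$ are integer matrices for some positive integer $q$. Form $N$ cells, each with $q$ agents of every type, and consider states that are constant on each cell.

First permute the values so that cell $a$ receives $q(\m W_k)_{ab}$ values from the type-$k$ agents of cell $b$, and average within cells. On the cell values this acts as $\sum_k\m W_k\otimes\m T_k$. Next select one agent from each cell, couple these agents for unit time by $q\m L'/h$, and average within cells again. This acts as $\m I-h^{-1}\m L'\otimes\m F+O(h^{-2})$, so its $h$-th power tends to $\exp(-\m L'\otimes\m F)$ as $h\to\infty$. For large $h$ we obtain a map $\bm\Phi\bm\Pi$ of spectral radius greater than one, a contradiction.

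Hence \eqref{eq:D} has a nonzero solution $\m D\succeq0$. Let $\m D\m v=\m 0$. Then $\m D\m T_k\m v=\m 0$. The semidefinite form $\m D\m F+\m F^\top\m D$ vanishes at $\m v$, so $\m D\m F\m v=\m 0$ too. Thus $\ker\m D$ is invariant under every $\m M^{(k)}=\m F^{-1}\m T_k$, and irreducibility gives $\m D\succ0$.

Each $\m T_k$ is self-adjoint for the inner product defined by $\m D$. Its eigenvalues are positive, since $\m T_k\m v=\lambda\m v$ with real $\m v$ gives $\m v^\top\m M^{(k)}\m v=\lambda\m v^\top\m F^{-1}\m v$. So $\m Q=\m D\m F$ and $\m N_k=(\m D\m T_k)^{-1}\succ0$ have the required properties.

\emph{Necessity in (iii).} Let $\m E_k=\exp(-\tau\m G^{(k)})$, with $\tau>0$ so small that $\m E_k$ and $\m G^{(k)}$ have the same invariant subspaces. By letting only one agent listen, we find two kinds of maps in $\mc R$. An agent can overwrite its value by any convex combination of the other values. An agent of type $k$ that holds $\m b$ and listens to an agent holding $\m a$ can move to $\m a+\m E_k(\m b-\m a)$. With auxiliary agents we can therefore compute $(\m I-\m E)\m a+\m E\m b$ for each $\m E$ in the list of the $h=r+r^2$ matrices $\m E_k$ and $\m E_l\m E_k$.

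Consequently, for any doubly stochastic $\m W_{\m E},\m W'_{\m E}$, some element of $\mc R$ updates $N$ designated agents by
\[\frac1h\sum_{\m E}\big(\m W_{\m E}\otimes\m E+\m W'_{\m E}\otimes(\m I-\m E)\big),\]
independently of the initial values of the auxiliary agents. This matrix is a diagonal block of a block triangular element of $\mc R$, so its spectral radius is at most one.

Apply Lemma~\ref{lem:amp} to the matrices $\m E/h$ and $(\m I-\m E)/h$, with $\m F=\m 0$. It gives a nonzero $\m D\succeq0$ for which all $\m D\m E$ are symmetric. As before, $\m D\succ0$. Since $\m E_k$, $\m E_l$ and $\m E_l\m E_k$ are self-adjoint for one inner product, the $\m E_k$ commute and have a common real eigenvector. The irreducible factor is therefore one-dimensional.
\end{IEEEproof}

\section{Matrix-scaled consensus of time-invariant linear agents}\label{sec:linear}
Consider agents $\dot{\m x}_i=\m A\m x_i+\m B\m u_i$, $\m y_i=\m C\m x_i$, and gains $\m K,\m H$ for which $\m A+\m B\m K$ and $\m A+\m H\m C$ are Hurwitz. The observer-based algorithm of \cite{Trinh23}, with coupling gain $c>0$, can be written as
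\begin{subequations}\label{eq:obs}
\begin{align}
\dot{\hat{\m x}}_i&=\m A\hat{\m x}_i+\m B\m u_i+\m H(\m C\hat{\m x}_i-\m y_i),\qquad \m u_i=\m K(\hat{\m x}_i-\bm\zeta_i),\\
\dot{\bm\zeta}_i&=\m A\bm\zeta_i-c\sign(\m S_i)\sum_jw_{ij}(\m S_i\bm\zeta_i-\m S_j\bm\zeta_j).\label{eq:zeta}
\end{align}
\end{subequations}
Let $\mc X\subseteq\mb R^d$ be the spectral subspace of $\m A$ for the eigenvalues with nonnegative real part. We call the scalings \emph{compatible} with $\m A$ if neither the subspace $\mc Y=\m S_i\mc X$ nor the restriction of $\m S_i\m A\m S_i^{-1}$ to it depends on $i$.

\begin{theorem}\label{thm:linear}
Let $\mc G$ be a fixed rooted digraph on which \eqref{eq:msc} achieves MSC for the given scalings, for instance because $\phi(|\m S_i|)<\mu(\mc G)$ for all $i$.
\begin{enumerate}
\item[(i)] If the scalings are compatible with $\m A$, then \eqref{eq:obs} achieves MSC for all sufficiently large $c$. All $\m S_i\m x_i$ converge exponentially to a common solution in $\mc Y$ of $\dot{\m r}=\m S_1\m A\m S_1^{-1}\m r$.
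\item[(ii)] Otherwise, \eqref{eq:obs} achieves MSC for at most finitely many $c$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Let $\tilde{\m x}=\hat{\m x}-\m x$, $\bm\eta=\hat{\m x}-\bm\zeta$ and $\bm\Psi=\m I_n\otimes\m A-c\bm\Omega$. Then $\m x=\bm\zeta+\bm\eta-\tilde{\m x}$, and
\begin{align*}
\dot{\tilde{\m x}}&=(\m I_n\otimes(\m A+\m H\m C))\tilde{\m x},\qquad \dot{\bm\zeta}=\bm\Psi\bm\zeta,\\
\dot{\bm\eta}&=(\m I_n\otimes(\m A+\m B\m K))\bm\eta+(\m I_n\otimes\m H\m C)\tilde{\m x}+c\bm\Omega\bm\zeta.
\end{align*}
Note that $\bm\Gamma\bm\Psi=\m A\bm\Gamma$, and put $m=\dim\mc X$.

(i) The subspace $\ker\bm\Gamma$ is invariant under $\bm\Psi$. The restriction to it is Hurwitz for large $c$, because $\bm\Psi/c\to-\bm\Omega$. On the quotient, $\bm\Psi$ acts as $\m A$. Hence $\bm\Psi$ has exactly $m$ eigenvalues with nonnegative real part. By compatibility, the $m$-dimensional subspace $\m S^{-1}(\m 1_n\otimes\mc Y)\subseteq\mc C_S$ is invariant and carries these eigenvalues. So $\bm\zeta$ converges exponentially to a solution in this subspace. Then $\tilde{\m x}$, $\bm\Omega\bm\zeta$ and $\bm\eta$ decay exponentially, which proves (i).

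(ii) Take $\tilde{\m x}=\m 0$. The system matrix $\m A_c$ of $(\bm\zeta,\bm\eta)$ is affine in $c$. Let $\m E$ map $(\bm\zeta,\bm\eta)$ to the differences $\m S_i\m x_i-\m S_1\m x_1$, and let $\chi$ be the characteristic polynomial of $\m A|_{\mc X}$. The surjection $(\bm\zeta,\bm\eta)\mapsto\bm\Gamma\bm\zeta$ intertwines $\m A_c$ and $\m A$. It maps the cokernel of $\chi(\m A_c)$ onto that of $\chi(\m A)$, so $\dim\ker\chi(\m A_c)\ge m$.

This kernel is invariant and contains no decaying mode. If MSC is achieved, $\m E$ must vanish on it, and hence
\[\dim\big(\ker\chi(\m A_c)\cap\ker\m E\cap\ker\m E\m A_c\big)\ge m.\]
This inequality says that certain minors vanish, and these minors are polynomials in $c$. If it holds for infinitely many $c$, it holds at $c=0$. There $\ker\chi(\m A_c)=\mc X^n\times\{\m 0\}$. So the vectors $\m v\in\bigcap_i\m S_i\mc X$ for which $\m S_i\m A\m S_i^{-1}\m v$ is independent of $i$ form a space of dimension at least $m$. This is compatibility.
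\end{IEEEproof}

\section{Examples}\label{sec:ex}
\begin{example}
Let $d=2$. The following sets show that the conditions of Theorem~\ref{thm:sets} are all different.
\begin{itemize}
\item Any finite set of definite axis scalings and $x$-shears is upper triangular. It is universal for all switching networks.
\item The set $\{\diag(1,2),\left[\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right]\}$ satisfies (i) and (ii) with $\m Q=\m I$. It has no common eigenvector, so it fails (iii).
\item The set $\{\m R(\theta)\}$, $0<\theta<\pi/2$, satisfies (ii) with $\m Q=\m R(\theta)$. It fails (i), which forces real eigenvalues.
\item The set $\{\m R(\pi/3),-\m I,\m R(5\pi/3)\}$, used in the simulations of \cite{Trinh23}, is irreducible and fails (ii). Indeed, (ii) forces $\m G^{(k)}\m M^{(l)}=\m N_k\m N_l^{-1}$ to have real eigenvalues. These scalings give MSC on every fixed connected undirected graph, but with enough agents, switching among such graphs can cause divergence.
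\end{itemize}
\end{example}

\begin{example}
Take two agents joined by one undirected edge, with $\m A=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$, $\m B=[0,1]^\top$, $\m C=[1,0]$, $\m S_1=\m I$ and $\m S_2=\diag(1,2)$. Here $\mc X=\mb R^2$ and $\m S_2\m A\m S_2^{-1}\ne\m A$. By Theorem~\ref{thm:linear}(ii), \eqref{eq:obs} fails to achieve MSC for all large $c$. So does \eqref{eq:zeta} alone, since $\bm\zeta\to\mc C_S$ would imply $\m x\to\mc C_S$. Thus \cite[Thms.~5.1, 5.4]{Trinh23} need the compatibility hypothesis. The decomposition used there treats $\mc C_S$ as invariant under $\m I_n\otimes\m A$, which it need not be.
\end{example}

\section{Conclusions}\label{sec:end}
We have characterized the fixed graphs on which the MSC algorithm accepts all definite scalings, and the finite sets of scalings that it accepts on all networks of three classes. For a given rooted weighted digraph, the phase margin is the exact threshold in large dimension, and for $d\ge3$ under strong connectivity. For identical linear agents, convergence at large gains requires compatibility as well.

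We have not determined the threshold for a given weighted graph when $d=2$, or when $d$ is small and the graph is not strongly connected. Signed graphs and the adaptive and heterogeneous algorithms of \cite{Trinh23} are not treated here.

\appendices
\section{Proof of Theorem~\ref{thm:margin}(iii)}\label{app:two}
The vertices are $(k,\pm)$, $k=1,\dots,4$. For $k\le3$, vertex $(k,\pm)$ listens to $(k+1,\pm)$ with weight $1$. Each of $(4,\pm)$ listens to both $(1,+)$ and $(1,-)$ with weight $1/2$. The graph is strongly connected, and $\m p=\m 1_8$.

The vectors that are even, respectively odd, in the sign form orthogonal invariant subspaces of $\m L$. On even vectors, $\m L$ acts as the Laplacian of a directed $4$-cycle. On an odd vector $(\pm v_k)$, its form is twice that of the directed $5$-cycle at $(v_1,\dots,v_4,0)$. Hence $\varphi=3\pi/10$ and $\mu=\pi/5$. Moreover, the vectors $\m v\perp\m 1_8$ with $\arg\m v^*\m L\m v=\varphi$ are the nonzero multiples of $\bm\xi$, where
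\[\xi_{k,\pm}=\pm(1-\omega^k),\qquad (\m L\bm\xi)_{k,\pm}=\pm\omega^k(\omega-1),\qquad \omega=e^{-2\pi\imath/5}.\]

Suppose that MSC fails for a sequence of $2\times2$ scalings with $\limsup\max_i\phi(\m M_i)\le\pi/5$. We suppress the sequence index. By the homotopy in the proof of part (i) and a positive rescaling, we may assume that $\m u_i:=\sum_jl_{ij}\m v_j=\imath\m M_i\m v_i$ for some $\m v\ne\m 0$. Write $\m v_i=\m c+\tilde{\m v}_i$ with $\sum_i\tilde{\m v}_i=\m 0$, and normalize so that $\|\tilde{\m v}\|=1$. After multiplying $\m v$ by a unit scalar and rotating the plane, we have $\m c=[R,\imath r]^\top$ with real $R\ge|r|$.

Put $a_i=\m v_i^*\m u_i$ and $b_i=\m v_i^\top\m u_i$. A real congruence takes $\m M_i$ to $\m I+\tan\phi(\m M_i)\m R(\pi/2)$. Computing in this form gives
\begin{equation}\label{eq:ab}
|b_i|\le\im a_i,\qquad (\re a_i)^2=\tan^2\phi(\m M_i)\big((\im a_i)^2-|b_i|^2\big).
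\end{equation}
The sum $\sum_ia_i=\tilde{\m v}^*(\m L\otimes\m I_2)\tilde{\m v}$ is bounded, is bounded away from zero, and has argument at most $\varphi$. So all $a_i,b_i$ are bounded, and we pass to a subsequence along which they and $\tilde{\m v}$ converge.

Every nonzero limit of an $a_i$ has argument in $[\varphi,\pi-\varphi]$. Therefore all these limits lie on the ray $e^{\imath\varphi}\mb R_{\ge0}$. It follows that $b_i\to0$, by \eqref{eq:ab}, and that $\tilde{\m v}\to\bm\xi\otimes\m q$ for some $\m q\ne\m 0$.

If $R$ is bounded, then $a_{4,+}+a_{4,-}\to2|1-\omega^4|^2\|\m q\|^2$, which is not on the ray. So we may assume $R\to\infty$. Now
\[a_i+b_i=2Ru_{i1}+O(1),\qquad a_i-b_i=-2\imath(\im\m v_i)^\top\m u_i=-2\imath ru_{i2}+O(1).\]
The first relation gives $q_1=0$. The second then shows that $r$ is bounded, say $r\to r_0$, and that
\[\lim a_i=-2\imath\big(r_0+\im(q_2\xi_i)\big)q_2(\m L\bm\xi)_i.\]
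These limits lie on one line through the origin, whereas no two of $\omega,\dots,\omega^4$ are real multiples of each other. Hence $r_0\pm\im(q_2(1-\omega^k))=0$, with both signs, for at least three values of $k$. Three distinct points $1-\omega^k$ of a circle are then collinear, which is impossible.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:amp}}\label{app:amp}
Let the matrices have size $d$. Consider the convex cone of symmetric matrices
\[\bm\Delta=\sum_k(\m T_k\m J_k-\m J_k\m T_k^\top)-\m F\bm\Sigma-\bm\Sigma\m F^\top,\qquad \m J_k^\top=-\m J_k,\quad\bm\Sigma\succeq0.\]
If it contained no $\bm\Delta\succ0$, separation would give a nonzero $\m D\succeq0$ with $\tr(\m D\bm\Delta)\le0$ on the cone. This is \eqref{eq:D}. So we may fix $\m J_k,\bm\Sigma$ with $\bm\Delta\succ0$.

For $\tau>0$, define the $d\times2d$ matrices
\[\m Y=[\m I,\ \bm\Sigma^{1/2}],\qquad \m Y_\tau=\Big[\sum_k\m T_ke^{\tau\m J_k},\ e^{-\tau\m F}\bm\Sigma^{1/2}\Big].\]
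Then $\m Y_\tau\m Y_\tau^\top=\m Y\m Y^\top+\tau\bm\Delta+O(\tau^2)$. Fix a small $\tau$ and $\rho>1$ with $\m Y_\tau\m Y_\tau^\top\succ\rho^2\m Y\m Y^\top$. The matrix $\m C_*=\rho\m Y_\tau^\top(\m Y_\tau\m Y_\tau^\top)^{-1}\m Y$ satisfies $\|\m C_*\|<1$ and $\m Y_\tau\m C_*=\rho\m Y$.

We realize these column operations by the Mehler operators of Gaussian analysis \cite{Janson}. Let $\gamma$ be the standard Gaussian measure on $\mb R^{2d}$. For $\|\m C\|\le1$, put
\[(\mc O_{\m C}f)(\bm\xi)=\int f\big(\m C\bm\xi+(\m I-\m C\m C^\top)^{1/2}\bm\xi'\big)\,d\gamma(\bm\xi').\]
This is a contraction on $L^2(\gamma)$ that preserves positivity, constants and integrals. Applied coordinatewise, it sends the linear function with matrix $\m Y$ to the one with matrix $\m Y\m C$. For $0<\kappa<1$, the operator $\mc O_{\kappa\m I}$ multiplies Hermite polynomials of degree $j$ by $\kappa^j$, so it is compact. Taking $\kappa>\|\m C_*\|$ shows that $\mc O_{\m C_*}=\mc O_{\m C_*/\kappa}\mc O_{\kappa\m I}$ is compact.

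Let $\m C_k=\blkdiag(e^{\tau\m J_k},\m I)$ for $k\geq1$, and $\m C_0=\blkdiag(\m I,\m 0)$. The operator $\mc O_{\m C_0}$ is a conditional expectation, so it is self-adjoint. On $L^2(\gamma)\otimes\mb R^d$, define the compact operator
\[\mc T=\exp\big(-\tau(I-\mc O_{\m C_0})\otimes\m F\big)\sum_{k=1}^r(\mc O_{\m C_k}\mc O_{\m C_*})\otimes\m T_k.\]
Its successive factors act on the linear function with matrix $\m Y_\tau$ by
\[\m Y_\tau\mapsto\rho\m Y\mapsto\rho\Big[\sum_k\m T_ke^{\tau\m J_k},\ \bm\Sigma^{1/2}\Big]\mapsto\rho\m Y_\tau.\]
Thus $\rho>1$ is an isolated eigenvalue of $\mc T$.

It remains to discretize. Partition $\mb R^{2d}$ into $N$ products of dyadic quantile intervals, all of equal measure. The corresponding conditional expectations $\mc P_N$ converge strongly to the identity. Define $\mc T_N$ by replacing $\mc O_{\m C_0}$ and each $\mc O_{\m C_k}\mc O_{\m C_*}$ by its compression $\mc P_N(\cdot)\mc P_N$. The sum converges in norm, because its terms are compact. The exponentials are uniformly bounded and converge strongly. Hence $\mc T_N\to\mc T$ in norm, and $\mc T_N$ has an eigenvalue of modulus greater than one for large $N$.

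The range of $\mc T_N$ consists of functions constant on the cells. On such functions, the compressions are doubly stochastic matrices $\m W_0,\m W_1,\dots,\m W_r$, and $\m W_0$ is symmetric. Taking $\m L'=\tau(\m I-\m W_0)$ completes the proof.\hfill$\blacksquare$

\section{Necessity in Theorem~\ref{thm:sets}(i)}\label{app:cycle}
Suppose that an irreducible factor of size $d$ diverges on no directed cycle with unit weights. For a word $k_1,\dots,k_h$ of types, put
\[\m T(s)=(\m I+s\m M^{(k_h)})\cdots(\m I+s\m M^{(k_1)}).\]
Repeat the word $m$ times around a cycle in which agent $i$ listens to agent $i+1$. A function $e^{st}\m v$ solves \eqref{eq:z} exactly when $\m v_{i+1}=(\m I+s\m M_i)\m v_i$ for all $i$. A nonzero solution of this form exists if $\m T(s)^m$ has the eigenvalue $1$. Thus no root of unity is an eigenvalue of $\m T(s)$ for $\re s>0$.

The polynomial $s\mapsto\det(\m T(s)-\lambda\m I)$ has a nonzero leading coefficient independent of $\lambda$, so its roots depend continuously on $\lambda$. It follows that $\m T(s)$ has no eigenvalue on the unit circle for $\re s>0$. All its eigenvalues are large when $s$ is large. Hence they have modulus greater than one throughout the open right half-plane, and at least one on the imaginary axis.

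Now take $s=\imath/N$, repeat the letter $k_a$ exactly $\lfloor Nt_a\rfloor$ times, and let $N\to\infty$. Every product
\[\m U=\exp(\imath t_h\m M^{(k_h)})\cdots\exp(\imath t_1\m M^{(k_1)}),\qquad t_a\ge0,\]
has all its eigenvalues of modulus at least one. Since the $\m M^{(k)}$ are real, $|\det\m U|=1$. So all these eigenvalues have modulus one.

The products form a semigroup $\mc U$ with the same invariant subspaces as the factor. We bound it by the classical trace argument (see \cite{RR}). Let $\mc W\subseteq\mb C^d$ be a minimal nonzero invariant subspace. Real irreducibility gives $\mb C^d=\mc W$ or $\mb C^d=\mc W\oplus\overline{\mc W}$. Burnside's theorem states that an irreducible algebra of complex matrices is the full matrix algebra. So on each summand the elements of $\mc U$ span all linear maps. On that summand $|\tr(\m U\m U')|\le d$ for all $\m U,\m U'\in\mc U$. Letting $\m U'$ run over a basis shows that $\mc U$ is bounded.

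The closure of $\mc U$ is a compact semigroup of invertible matrices, and hence a compact group. Averaging over it gives a Hermitian $\m Q_0\succ0$ with $\m U^*\m Q_0\m U=\m Q_0$. Differentiating at the identity gives $\m Q_0\m M^{(k)}=(\m M^{(k)})^\top\m Q_0$, and the same holds for $\m Q=\re\m Q_0\succ0$. The eigenvalues of $\m M^{(k)}$ are therefore real, and they are positive because $\m M^{(k)}$ is positive definite. Thus $\m N_k=(\m Q\m M^{(k)})^{-1}\succ0$ and $\m G^{(k)}=\m N_k\m Q$.\hfill$\blacksquare$

\end{document}
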